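# Universal Posterior Consistency and Adaptive Rates for the Tail Index in Bayesian Kernel Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin and Dunson showed that the usual location-scale mixture priors cannot learn a tail index. As a remedy they proposed Pareto mixtures with a prior that depends on the sample size, for a class of completely monotone, second-order Pareto distributions. We construct fixed priors on location-scale mixtures, including normal mixtures, that learn the index for far more distributions. The posterior is almost surely consistent whenever $-\log\overline F_0(x)/\log x$ has a finite positive limit, provided that $F_0$ has a density and a finite moment of some positive order. This covers every regularly varying tail, needs no smoothness or second-order condition, and applies to both tails at once. The same posterior attains the minimax rate over classes with slowly converging tails, and the minimax rate up to a logarithmic factor over second-order Pareto classes. Under standard conditions it is also $L_1$ consistent for the density.

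## 1 Introduction

Insurance losses, rainfall totals and network loads often have tails that decay like a power, and the exponent governs any extrapolation beyond the observed range. A Bayesian analysis of such data should recover both the density and this exponent, the tail index, from one posterior. Kernel mixtures are the standard tool for the first task. Success there implies nothing about the second, because densities that are arbitrarily close in $L_1$ can have different tail indices.

Li, Lin and Dunson (2019), hereafter LLD, studied this problem for location-scale mixtures
$$
f(x)=\int \frac1\sigma\, k\Big(\frac{x-\mu}{\sigma}\Big)\,\mathrm dG(\mu,\sigma). \tag{1}
$$
They proved that under many standard priors on $G$ the tail index of $f$ is almost surely constant, so that no amount of data can change it. They then gave general conditions for consistency and checked them for a mixture of Pareto kernels (their Theorems 8 and 10; theorem numbers refer to arXiv versions). That prior is truncated at levels depending on the sample size. The true distribution must itself be a Pareto mixture on $[1,\infty)$, with an isolated leading component. They left convergence rates and two-sided kernels open.

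This paper addresses two questions. (i) Can one fixed kernel mixture prior be consistent for the tail index at every regularly varying distribution? (ii) Can the same prior converge at nearly the best possible rate when the tail is more regular? We answer both positively within model (1), for both tails, and for the normal kernel among others. Regular variation is not even needed: the limit defining the index only has to exist (Theorem 1). The rates are given in Theorem 2.

The frequentist benchmarks are well understood. The estimator of Hill (1975) is consistent under regular variation (Mason, 1982). The estimator $\log n/\log\max_i|X_i|$ is consistent for the index of $|X|$ exactly when the defining limit exists (Chang et al., 2018). Over second-order Pareto classes with parameter $\beta$, the minimax rate is $n^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984), and adaptation to $\beta$ costs a power of $\log\log n$ (Carpentier and Kim, 2015).

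The closest Bayesian result since LLD is that of Tokdar, Jiang and Cunningham (2024). They transform a generalized Pareto law by a logistic Gaussian process and obtain polynomial rates for the density and the tail index. Their tail index theorem requires a transformed log-density with more than two derivatives and an index in a known compact interval. Dombry, Padoan and Rizzelli (2023) develop posterior asymptotics for peaks over a threshold, where the bulk is discarded and the threshold is chosen outside the model. For kernel mixtures, Palacios Ramírez et al. (2022) find the tail index of draws from stable-process priors, and Nieto-Barajas (2026) develops computation with heavy tailed kernels. We know of no earlier prior on densities that has been proved consistent for the index at all regularly varying tails.

Our proof conditions on the latent cell to which each observation is allocated. It uses no tests and no prior mass condition on the density. Several ingredients are borrowed:

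- Random thresholds are common in extreme value modelling, for example in do Nascimento et al. (2012).
- The exponential grid is that of Carpentier and Kim (2015).
- Making cell weights independent of the shapes within cells is the idea behind tail-free priors (Freedman, 1963).
- Allocations that differ in one observation are compared, for another purpose, by Miller and Harrison (2014).

Section 2 introduces the classes of distributions and discusses the testing approach. Section 3 defines the prior, Section 4 states the main results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Preliminaries for Tail Index and Posterior Consistency

### 2.1 Tail Index and Classes of Distributions

Write $\overline F=1-F$. Following LLD, define the right tail index by
$$
\alpha_+(F)=\liminf_{x\to\infty}\frac{-\log \overline F(x)}{\log x},
$$
and define $\alpha_-(F)$ by reflection. Throughout, $\mathbf X^n=(X_1,\dots,X_n)$ is an i.i.d. sample from a distribution $F_0$ with a Lebesgue density $f_0$. Our basic assumption is the following.

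**(TI)** The ratio $-\log\overline F_0(x)/\log x$ tends to a limit $\alpha_0\in(0,\infty)$, and $E_{F_0}|X|^\kappa\le C_\kappa<\infty$ for some $\kappa>0$.

The moment condition restricts only the left tail, which may have any positive index, be light, or be absent. The limit exists whenever $\overline F_0(x)=x^{-\alpha_0}L(x)$ with $L$ slowly varying. It also exists for tails that are not regularly varying, such as $x^{-\alpha_0}\exp\{(\alpha_0/2)\sin\log x\}$.

For rates we use two quantitative versions. The first is
$$
|\log\overline F_0(e^t)+\alpha_0t|\le r(t)\quad\text{for all }t\ge0, \tag{2}
$$
where $r$ is nondecreasing and $r(t)=o(t)$. The second is the second-order Pareto condition
$$
|\overline F_0(x)-c_0x^{-\alpha_0}|\le c_1x^{-\alpha_0(1+\beta)}\quad\text{for all }x\ge1, \tag{3}
$$
with $c_0,c_1,\beta>0$.

The next proposition records what no method can achieve. Estimators may be randomized, so it applies to a draw from any posterior.

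**Proposition 1.** *(i) No sequence of estimators is consistent in probability for $\alpha_+(F)$ at every absolutely continuous $F$ with $\alpha_+(F)\in[1,2]$.*

*(ii) Let $r>0$ be nondecreasing, with $r(t)/t$ decreasing to zero. Let $a>0$, $t_n=2a^{-1}\log n$ and $d_n=r(t_n)/t_n$. For each $n\ge2$ there are two distributions on $[1,\infty)$ with $\overline F(x)\le x^{-a}$ that satisfy (2) with indices $a$ and $a+d_n$, and have the following property. Under one of them, any given estimator errs by at least $d_n/2$ with probability at least $(1-1/n)/2$.*

LLD asked whether $\alpha_+$ can be estimated consistently in general. Part (i) shows that it cannot, by a diagonal argument of a familiar kind (compare Dembo and Peres, 1994). The existence of the limit in (TI) therefore cannot simply be dropped.

### 2.2 Posterior Consistency and the Testing Approach

A posterior is consistent for the tail index if $\Pi(|\alpha_+(F)-\alpha_0|>\epsilon\mid\mathbf X^n)\to0$ for every $\epsilon>0$. LLD derive their criterion from the method of Schwartz (1965). They combine uniformly consistent tests with the condition that $\liminf_n\Pi_n\{KL(F_0,F)<\epsilon\}>0$ for every $\epsilon>0$. This combination needs a quantitative supplement.

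**Remark 1.** On $[1,\infty)$ let $\overline F_0(x)=x^{-2}$, and let $\Pi_n$ be the point mass at
$$
\overline F_n(x)=w_nx^{-1}+(1-w_n)x^{-2},\qquad w_n=(\log n)^{-1/3}.
$$
Then $KL(F_0,F_n)\le-\log(1-w_n)\to0$. The slowly varying factor $L(x)=w_n+(1-w_n)/x$ satisfies $L(e)\ge1/e$ and $|xL'(x)/L(x)|\le w_n^{-1}(\log x)^{-2}$ for $x\ge e$. All hypotheses of Theorem 8 of LLD thus hold, with $B_n=w_n^{-1}$, $\tau_n=1$ and $\overline\alpha_n=(\log n)^{1/2}$ in their notation. Yet the posterior index is $1$ and the true index is $2$. The reason is that the alternatives approach $F_0$, so the testing errors are not exponentially small in $n$. The example concerns their general criterion and does not show that their Pareto model is inconsistent.

A prior mass rate repairs the argument, and then neither regular variation nor a bound on $L'$ is needed. Put
$$
\Delta_F=\sup_{x\ge1}|\log\overline F(x)+\alpha_+(F)\log x|,
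$$
with $\Delta_F=\infty$ if $\alpha_+(F)=\infty$.

**Proposition 2.** *Assume (TI). Let $\epsilon_n\to0$ and $n\epsilon_n\to\infty$. Suppose that for every $\delta>0$ and all large $n$,*
$$
\Pi_n\{KL(F_0,F)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2},\qquad \Pi_n\{\Delta_F>\delta\log(1/\epsilon_n)\}\le e^{-n\epsilon_n}.
$$
*Then the posterior is consistent for the tail index, in probability.*

This suggests that the prior should control $\Delta_F$. It does not yield our main theorem, because no rate $\epsilon_n$ is available when nothing is assumed about the smoothness of $f_0$.

## 3 Location-Scale Mixture Models with Cell Weights

Partition $\mathbb R$ into cells $I_z$, indexed by labels $z=(\pm,j)$ with $j\ge0$:
$$
I_{+,0}=[0,e),\qquad I_{+,j}=[e^j,e^{j+1})\ \ (j\ge1),\qquad I_{-,j}=\{x<0:-x\in I_{+,j}\}.
$$
Write $|z|=j$. Kernels centered in $I_z$ will have scale at most $b_{|z|}$. We assume the following throughout.

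**(KB)** The density $k$ is bounded away from zero near the origin, and $k(y)\le C_k\exp(-|y|^\nu)$ for some $C_k,\nu>0$. Moreover, $0<b_j\le Be^{(1-\tau)j}$ for some $B,\tau>0$.

The normal, Laplace, logistic and Epanechnikov kernels qualify. A constant $b_j$ gives $\tau=1$, while $b_j=e^{-j^2}$ satisfies (KB) for every $\tau$.

The mixing measure in (1) is
$$
G=\sum_z W_z\{vU_z+(1-v)Q_z\},\qquad W_{\pm,j}=\omega_\pm\,(u_j^\pm-u_{j+1}^\pm). \tag{4}
$$
Here $v$ and $\omega_+=1-\omega_-$ are uniform on $(0,1)$. Under $U_z$, the location is uniform on $I_z$ and the scale equals $b_{|z|}$. Each $Q_z$ is a random probability measure on $I_z\times(0,b_{|z|}]$. **The joint law of $Q=(Q_z)$ is arbitrary.** Finite mixtures, Dirichlet processes and other normalized random measures are all allowed.

It remains to specify the sequences $u^\pm$. Each is determined by a parameter $\eta=(\alpha,m,u_1,\dots,u_m)$, where $\alpha>0$, $m\ge1$ and $1=u_0>u_1>\dots>u_m>0$. Set
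$$
u_j=u_me^{-\alpha(j-m)}\quad(j>m),\qquad \Delta=\sup_{j\ge0}|\log u_j+\alpha j|=\max_{j\le m}|\log u_j+\alpha j|.
$$
Let $\pi$ be a probability distribution with a positive continuous density on $(0,\infty)$. Let $\lambda$ be the measure giving mass one to each $m\ge1$ and under which, given $m$, $\alpha\sim\pi$ and, independently, $u_1,\dots,u_m$ are decreasing uniform order statistics. Fix $p>3$, and give each of $\eta^+$ and $\eta^-$ the prior
$$
Z^{-1}\exp(-m^3-\Delta^p)\,\lambda(\mathrm d\eta). \tag{5}
$$
The normalizing constant satisfies $0<Z\le\sum_me^{-m^3}<1$. We take $v,\omega_+,\eta^+,\eta^-$ and $Q$ to be independent. The resulting prior $\Pi$ does not depend on $n$.

**Proposition 3.** *Every $F$ of the form (1), (4) satisfies $\overline F(x)\asymp x^{-\alpha^+}$ and $F(-x)\asymp x^{-\alpha^-}$ as $x\to\infty$. In particular, $\alpha_\pm(F)=\alpha^\pm$.*

The negative results of LLD do not apply, because the weights in (4) depend on the locations.

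Informally, the two penalties in (5) work as follows. A sample reaches about $\alpha_0^{-1}\log n$ cells on the right. Fitting them with the true index needs only $\Delta=o(\log n)$, whereas a wrong index forces $\Delta$ to be of order at least $\log n$. Since $p>3$, this difference outweighs every other cost. When the tail is close to Pareto, the penalty $m^3$ selects a threshold above which many observations inform $\alpha$ directly.

## 4 Tail Index Consistency and Rates

### 4.1 Posterior Consistency

**Theorem 1** (Posterior consistency of tail index). *For every $F_0$ satisfying (TI) and every $\epsilon>0$,*
$$
\Pi\big(|\alpha_+(F)-\alpha_0|>\epsilon\mid\mathbf X^n\big)\to0\quad\text{almost surely.}
$$
*The same holds for $\alpha_-$ when the reflection of $F_0$ satisfies (TI).*

Compared with Theorem 10 of LLD, there is no complete monotonicity, no second-order condition, no restriction on the support and no dependence of the prior on $n$. The Student $t$, Burr, log-gamma and non-Gaussian stable laws are covered in each of their heavy tails, and the two indices may differ. The density may be unbounded or nowhere continuous, and it may vanish on infinitely many intervals. It need not lie in the Kullback–Leibler support of $\Pi$.

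The proof has two parts. Given the latent labels, the posterior of $\alpha^+$ depends only on the number of labels in each cell. Whatever the law of $Q$, the posterior also keeps every label close to its observation. The label counts therefore behave like empirical exceedance counts, however poorly the density is fitted within the cells.

### 4.2 Rates of Contraction

**Theorem 2** (Adaptive rates). *Assume (TI), and define $\varepsilon_n$ in either of the following ways.*

*(a) If (2) holds, let*
$$
\varepsilon_n=\frac{r(2\alpha_0^{-1}\log n)+(\log n)^{3/p}}{\log n}.
$$

*(b) If (3) holds and $\alpha_0\beta<\tau$, let*
$$
\varepsilon_n=\Big(\frac{\log^3n}{n}\Big)^{\beta/(2\beta+1)}.
$$

*There are $C$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-n^{-2}$,*
$$
\Pi\big(|\alpha_+(F)-\alpha_0|>C\varepsilon_n\mid\mathbf X^n\big)\le 2/n.
$$
*In (a), $C$ and $n_0$ depend on $F_0$ only through $\kappa$, $C_\kappa$, $r$ and a compact subset of $(0,\infty)$ containing $\alpha_0$. In (b), they depend on $F_0$ only through $\kappa$, $C_\kappa$, $\beta$, $c_1$ and a compact subset of $(0,\tau/\beta)\times(0,\infty)$ containing $(\alpha_0,c_0)$.*

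By Proposition 1(ii), the rate in (a) is minimax up to a constant whenever $r(t)/t$ decreases and $r(t)\ge t^{3/p}$ for large $t$. The rate in (b) is minimax up to the logarithmic factor. With $b_j=e^{-j^2}$, one prior attains it for all $\alpha_0$ and $\beta$. Every distribution considered in Theorem 10 of LLD satisfies (3), so the convergence is polynomial there.

**Remark 2.** The densities in Theorem 4 of Tokdar et al. (2024), with Hölder smoothness $s>2$, satisfy (3) with $\beta=\min(1,1/\alpha_0)$. The exponent of their tail index rate is at most $\frac{2s}{2s+1}\cdot\frac{\beta}{2\beta+1}$. With any $\tau>1$, Theorem 2(b) gives the strictly larger exponent $\beta/(2\beta+1)$ and does not use the smoothness.

### 4.3 Consistency of Density Estimation

The same posterior estimates the density when the measures $Q_z$ are flexible enough.

**Theorem 3.** *Suppose that $k$ has bounded variation and that the $Q_z$ are independent. Suppose that each $Q_z$ has full weak support on the probability measures on $I_z\times(0,b_{|z|}]$, and that $E\,Q_z(\sigma<t)\le e^{-c_z/t}$ for some $c_z>0$ and all small $t$. If $\int f_0\log_+f_0<\infty$ and $E_{F_0}\log_+|X|<\infty$, then $f_0$ lies in the Kullback–Leibler support of $\Pi$, and for every $\epsilon>0$,*
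$$
\Pi(\|f-f_0\|_1>\epsilon\mid\mathbf X^n)\to0\quad\text{almost surely.}
$$

For example, Theorems 1–3 all apply to the normal kernel with independent Dirichlet processes $Q_z$, whose base measures are uniform in $\mu$ and truncated inverse gamma in $\sigma^2$.

## 5 Discussion

Location-scale mixtures can learn both tail indices once the weights of the mixing measure are tied to its locations on a logarithmic scale. No heavy tailed kernel is required, and the prior within cells can be chosen for density estimation alone.

Our results concern the priors (4)–(5), and give no rate for the Pareto prior of LLD. Draws from (4) have power-law tails up to bounded factors, but need not be regularly varying. Theorem 2(b) has $\log^3n$ where the best adaptive frequentist rate has $\log\log n$. Unlike Tokdar et al. (2024), we prove no contraction rate for the density. We also make no claim about the coverage of credible intervals, or about $\alpha_0\in\{0,\infty\}$.

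## Appendix A: Technical Proofs

Write $\ell=\log n$. The positive constants $c$ and $C$ may change from line to line and never depend on $n$ or on the labels. Statements involving $n$ are for all sufficiently large $n$. The variable $Y$ has density $k$.

**Proof of Proposition 1.** (i) Suppose that $\hat\alpha_n$ is consistent. We construct distributions $F_s$ on $[1,\infty)$ for which $t\mapsto-\log\overline F_s(e^t)$ is continuous and piecewise linear, with slopes in $\{1,2\}$ and final slope $a_s$. Start from $\overline F_1(x)=1/x$ and $n_0=t_0=0$.

Given $F_s$, choose $n_s>n_{s-1}$ with $P_{F_s}(|\hat\alpha_{n_s}-a_s|<1/4)>3/4$. Then choose $t_s>t_{s-1}+1$ with $n_se^{-t_s}<1/4$, and obtain $F_{s+1}$ by switching the slope at $t_s$.

The limit $F$ has $\alpha_+(F)\in[1,2]$ and agrees with $F_s$ on $[1,e^{t_s}]$. Hence $P_F(|\hat\alpha_{n_s}-a_s|<1/4)>1/2$ for all $s$. Since $a_s$ alternates between $1$ and $2$, this contradicts consistency at $F$.

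(ii) Take $-\log\overline F(e^t)$ equal to $at$ for the first distribution and to $at+d_n(t-t_n)_+$ for the second. The first satisfies (2) trivially. For the second, the left side of (2) is $d_n\min(t,t_n)\le r(t)$. The densities agree on a set of probability $1-n^{-2}$, so the laws of the samples are within $1/n$ in total variation. The claim follows because no estimate is at distance less than $d_n/2$ from both indices. ∎

**Proof of Proposition 2.** Let $R_n(f)=\prod_if(X_i)/f_0(X_i)$. Since $E(\log R_n)_+\le ER_n\le1$, we have $E(\log R_n)_-\le nKL(F_0,F)+1$. Jensen's inequality on the Kullback–Leibler ball bounds $-\log\int R_n\,\mathrm d\Pi_n$ above by a nonnegative variable of mean at most $2n\epsilon_n^2+1$. Thus $\int R_n\,\mathrm d\Pi_n\ge\exp\{-o_P(n\epsilon_n)\}$.

Choose $x_n$ with $\overline F_0(x_n)=\epsilon_n$. Let $\Phi_n$ reject when the number of observations above $x_n$ is outside $[3n\epsilon_n/4,\,3n\epsilon_n/2]$. Put
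$$
A_n=\{F:\ \epsilon_n/2\le\overline F(x_n)\le2\epsilon_n,\ \ \Delta_F\le\delta\log(1/\epsilon_n)\}.
$$
Chernoff's bounds and the second hypothesis give $E\Phi_n\to0$ and
$$
E\Big\{(1-\Phi_n)\int_{A_n^c}R_n\,\mathrm d\Pi_n\Big\}\le2e^{-cn\epsilon_n}.
$$
So the posterior concentrates on $A_n$. There,
$$
|\alpha_+(F)\log x_n-\log(1/\epsilon_n)|\le\delta\log(1/\epsilon_n)+\log2.
$$
Since $\log(1/\epsilon_n)/\log x_n\to\alpha_0$ and $\delta$ is arbitrary, the result follows. ∎

**Proof of Proposition 3.** Write $X\sim F$ as $\mu+\sigma Y$, where $Y$ is independent of $(\mu,\sigma)$ and of the label $z$ of the cell containing $\mu$. Positive labels with $|z|\ge j$ have total probability $\omega_+u_j^+\asymp e^{-\alpha^+j}$. Since $P(Y\ge0)>0$, this gives the lower bound on $\overline F$.

For positive labels, $X\le e^{|z|}(e+B|Y|)$. They therefore contribute at most $Cx^{-\alpha^+}E(e+B|Y|)^{\alpha^+}$ to $\overline F(x)$.

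For a negative label and $x\ge1$, put $\tau'=\min(\tau,1)$. Then $x+|\mu|\ge\max(x,e^{|z|})\ge x^{\tau'}e^{(1-\tau')|z|}$. So $X>x$ forces $Y>x^{\tau'}/B$, whose probability decays faster than any power. The left tail is symmetric. ∎

**Latent labels.** Write $f=\sum_zW_zf_z$ with $f_z=vg_z+(1-v)q_z$, where $g_z$ and $q_z$ are the kernel mixtures over $U_z$ and $Q_z$.

The length of $I_z$ lies between $e^{|z|}$ and $e^{|z|+1}$. So every $x\in I_z$ is an endpoint of an open interval of length $e^{|z|}/2$ contained in $I_z$. Since $b_{|z|}\le Be^{|z|}$, (KB) gives
$$
g_z(x)=\frac{P(x-b_{|z|}Y\in I_z)}{\text{length}(I_z)}\ge ce^{-|z|}\qquad(x\in I_z). \tag{A.1}
$$
The marginal density of the sample is therefore positive. It is finite almost everywhere, so the posterior is almost surely well defined.

Introduce labels $\mathbf z=(z_1,\dots,z_n)$, drawn independently from $W$, with $X_i\sim f_{z_i}$. Since $W$ and $(v,Q)$ are independent,
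$$
\Pi(\mathbf z\mid\mathbf X^n)\propto M(\mathbf z)K(\mathbf z),\qquad M(\mathbf z)=E_\Pi\prod_iW_{z_i},\qquad K(\mathbf z)=E_\Pi\prod_if_{z_i}(X_i),
$$
and the law of $\eta^+$ given $(\mathbf z,\mathbf X^n)$ depends only on $\mathbf z$. Let $\hat M(\mathbf z)$ be the maximum of $\prod_iW_{z_i}$ over all probability vectors $W$. It is attained at the empirical label frequencies.

We now drop the superscript $+$. Let $n_j$ be the number of labels equal to $(+,j)$, and let $N_j=\sum_{j'\ge j}n_{j'}$. Write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws, and define
$$
D=\sum_{j\ge0}n_j\log\frac{n_j}{N_0(u_j-u_{j+1})}=\sum_{j\ge0}N_j\,\mathrm{kl}\Big(\frac{N_{j+1}}{N_j},\frac{u_{j+1}}{u_j}\Big). \tag{A.2}
$$
Terms with a zero count are omitted, and the second equality is the chain rule. Merging cells and comparing with the Hellinger distance gives, for every $j$,
$$
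D\ge\big(\sqrt{N_j}-\sqrt{N_0u_j}\big)^2. \tag{A.3}
$$
By (5),
$$
\Pi(\mathrm d\eta\mid\mathbf z)\propto e^{-\mathcal E}\lambda(\mathrm d\eta),\qquad \mathcal E=D+m^3+\Delta^p.
$$
Finally, for an integer $m'\ge1$ and $a>0$, put
$$
D_{m'}(a)=\sum_{j\ge m'}N_j\,\mathrm{kl}\Big(\frac{N_{j+1}}{N_j},e^{-a}\Big),\qquad \hat\Delta_{m'}(a)=\max_{j\le m'}\Big|\log\frac{N_j+1}{N_0+1}+aj\Big|.
$$

**Lemma A.1.** *The following hold for every $\mathbf z$.*

*(i) For $m'\ge1$, $a>0$ and $h\in(0,1]$, we have $\int e^{-\mathcal E}\mathrm d\lambda\ge e^{-R}$, where*
$$
R=1+m'^3+m'\log(2n+2)-\log\pi([a,a+h])+\{\hat\Delta_{m'}(a)+1+m'h\}^p+\sup_{\alpha\in[a,a+h]}D_{m'}(\alpha).
$$

*(ii) If $R+2\ell+2\le n$, then $\Pi(\mathcal E>R+2\ell\mid\mathbf z)\le1/n$.*

*(iii) If $J\ge\ell$ is an integer and $\max_i|z_i|\le J$, then $e^{-CJ^p}\hat M(\mathbf z)\le M(\mathbf z)\le\hat M(\mathbf z)$.*

**Proof.** (i) Restrict the integral to $m=m'$, $\alpha\in[a,a+h]$ and
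$$
u_j=\frac{N_j+y_j}{N_0+1}\quad(j\le m'),\qquad 1=y_0>y_1>\dots>y_{m'}>\tfrac12.
$$
This set has $\lambda$-measure $\pi([a,a+h])(2N_0+2)^{-m'}$. On it, $u_j-u_{j+1}\ge n_j/(N_0+1)$ for $j<m'$, and $u_{m'}\ge N_{m'}/(N_0+1)$. The terms with $j<m'$ on the right of (A.2) therefore add up to
$$
\sum_{j<m'}n_j\log\frac{n_j}{N_0(u_j-u_{j+1})}+N_{m'}\log\frac{N_{m'}}{N_0u_{m'}}\le N_0\log\Big(1+\frac1{N_0}\Big)\le1.
$$
The remaining terms add up to $D_{m'}(\alpha)$. Also, $u_j$ is within a factor two of $(N_j+1)/(N_0+1)$ for $j\le m'$, so $\Delta\le\hat\Delta_{m'}(a)+1+m'h$. This proves (i).

(ii) Put $t=R+2\ell$. Since $\mathcal E\ge m^3$,
$$
\int_{\mathcal E>t}e^{-\mathcal E}\,\mathrm d\lambda\le\sum_{m\ge1}\min(e^{-t},e^{-m^3})\le(t+2)e^{-t}.
$$
Dividing by $e^{-R}$ gives at most $(t+2)/n^2\le1/n$.

(iii) The upper bound holds by definition. The ratio $M/\hat M$ is a product of three factors, from $\omega_+$, $\eta^+$ and $\eta^-$. The first is at least $1/(n+1)$, by the beta integral. The second is $Z^{-1}\int e^{-\mathcal E}\mathrm d\lambda$, and the third is its analogue for negative labels. Apply (i) with $m'=J+1$ and $a=h=1$. Then $D_{m'}=0$ and $\hat\Delta_{m'}(1)\le\log(n+1)+J+1$, so $R\le CJ^p$. ∎

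Set
$$
A=4/\kappa,\qquad J_n=\lceil(A+1)\ell\rceil,\qquad T_n=\ell^{(p+1)/\nu}.
$$
Call $\mathbf z$ *local* if, for every $i$,
$$
|z_i|\le J_n\quad\text{and}\quad\operatorname{dist}(X_i,I_{z_i})\le T_ne^{(1-\tau)|z_i|}.
$$

**Lemma A.2.** *If $\max_i|X_i|\le n^A$, then $\Pi(\mathbf z\text{ is not local}\mid\mathbf X^n)\le1/n$.*

**Proof.** Let $\mathbf z$ be nonlocal. If some label has modulus above $J_n$, let $i$ be the first index maximizing $|z_i|$. Otherwise let $i$ be the first index violating the distance bound. Put $j=|z_i|$ and $J=\max(j,J_n)$.

Obtain $\mathbf z'$ by replacing $z_i$ with the label $z^*$ of the cell containing $X_i$. Then $|z^*|\le A\ell$, and every label of $\mathbf z'$ has modulus at most $J$. We compare the posterior probabilities of $\mathbf z$ and $\mathbf z'$.

*The weights.* Let $\hat W$ be the frequency vector of $\mathbf z$. Using $(1-1/n)\hat W+\delta_{z^*}/n$ as a candidate for $\mathbf z'$ gives $\hat M(\mathbf z')\ge\hat M(\mathbf z)/(en)$. By Lemma A.1(iii),
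$$
M(\mathbf z)\le e^{CJ^p}M(\mathbf z'). \tag{A.4}
$$

*The new label.* Let $K_{-i}=E_\Pi\prod_{i'\ne i}f_{z_{i'}}(X_{i'})$. Given $Q$, this product is a nonnegative combination of the terms $v^s(1-v)^{n-1-s}$. Multiplying such a term by $v$ multiplies its integral over $(0,1)$ by $(s+1)/(n+1)$. Since $f_{z^*}\ge vg_{z^*}$, (A.1) yields
$$
K(\mathbf z')\ge\frac{cn^{-A}}{n+1}K_{-i}. \tag{A.5}
$$

*The old label.* Let $d=\operatorname{dist}(X_i,I_{z_i})$ and $t=de^{(\tau-1)j}$. If $j>J_n$, then $d\ge e^j-n^A\ge e^j/2$, so $t\ge e^{\tau J}/2$. Otherwise $t>T_n$ and $J=J_n$. In both cases $t\ge1$ and $t^\nu\ge cJ^{p+1}$.

For $\mu\in I_{z_i}$ and $\sigma\le b_j$, the ratio $y=|X_i-\mu|/\sigma$ satisfies $y\ge t/B$ and $1/\sigma\le y/d\le ye^{\tau j}$. Hence
$$
f_{z_i}(X_i)\le C_ke^{\tau j}\sup_{y\ge t/B}ye^{-y^\nu}\le C\exp(\tau J-cJ^{p+1}),
$$
and $K(\mathbf z)$ is at most $K_{-i}$ times this bound.

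Combining this with (A.4) and (A.5), and using $J\ge\max(j,\ell)$, we get
$$
\Pi(\mathbf z\mid\mathbf X^n)\le e^{CJ^p-cJ^{p+1}}\,\Pi(\mathbf z'\mid\mathbf X^n)\le n^{-3}e^{-j}\,\Pi(\mathbf z'\mid\mathbf X^n).
$$
The triple $(\mathbf z',i,z_i)$ determines $\mathbf z$. Summing over all triples bounds the posterior probability of nonlocal vectors by $2n^{-2}\sum_{j\ge0}e^{-j}\le1/n$. ∎

Put $\delta_j=e^\tau T_ne^{-\tau j}$. Let $j_n$ be the smallest integer with $\delta_{j_n}\le1/2$ and $e^{j_n}\ge(e+T_n)T_n^{1/\tau}$. Then $j_n=O(\log\ell)$. For $j\ge j_n$, define
$$
\underline\theta_j=n\overline F_0\big(e^j(1+\delta_j)\big),\qquad\overline\theta_j=n\overline F_0\big(e^j(1-\delta_j)\big).
$$

**Lemma A.3.** *There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which $\max_i|X_i|\le n^A$ and, for every local $\mathbf z$ and all $j_n\le j\le J_n$,*
$$
\underline\theta_j-3\sqrt{\underline\theta_j\ell}-3\ell\ \le\ N_j\ \le\ \overline\theta_j+3\sqrt{\overline\theta_j\ell}+3\ell. \tag{A.6}
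$$

**Proof.** We first show that for local $\mathbf z$ and $j\ge j_n$,
$$
\#\{i:X_i>e^j(1+\delta_j)\}\le N_j\le\#\{i:X_i>e^j(1-\delta_j)\}. \tag{A.7}
$$
Write $j'=|z_i|$. If $z_i$ is counted by $N_j$, then $X_i\ge e^{j'}(1-T_ne^{-\tau j'})>e^j(1-\delta_j)$. This gives the upper bound.

Now suppose that $z_i$ is not counted by $N_j$. If $e^{\tau j'}<T_n$, then $|X_i|\le(e+T_n)e^{j'}\le e^j$. Otherwise $j'\ge1$ and $\operatorname{dist}(X_i,I_{z_i})\le e^{j'}$, and there are three cases.

- If $z_i$ is negative, then $X_i\le0$.
- If $z_i$ is positive and $j'\le j-2$, then $X_i\le(e+1)e^{j-2}\le e^j$.
- If $z_i=(+,j-1)$, then $X_i\le e^j+T_ne^{(1-\tau)(j-1)}\le e^j(1+\delta_j)$.

This proves (A.7).

By Bernstein's inequality, a binomial variable with mean $\theta$ deviates from $\theta$ by more than $3\sqrt{\theta\ell}+3\ell$ with probability at most $2n^{-3}$. Apply this to the at most $2J_n$ binomial counts in (A.7), which do not depend on $\mathbf z$. Markov's inequality gives $P(\max_i|X_i|>n^A)\le C_\kappa n^{-3}$. A union bound finishes the proof. ∎

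**Proof of Theorem 2.** Work on $\Omega_n$ and fix a local $\mathbf z$. By Proposition 3 and Lemma A.2, it suffices to prove that
$$
\Pi(|\alpha-\alpha_0|>C\varepsilon_n\mid\mathbf z)\le1/n.
$$
Put $s_n=\ell/\alpha_0$. The moment condition implies $\kappa\le\alpha_0$, so $J_n\ge4s_n$. Also $N_j=0$ for $j>J_n$.

*Part (a).* Put
$$
r_n=r(2s_n),\qquad\rho_n=r_n+\log\ell=o(\ell),\qquad m_1=\lceil s_n+r_n/\alpha_0\rceil+1.
$$
Then $m_1+1\le2s_n$.

**Step 1: the counts.** We claim that
$$
|\log(N_j+1)-\ell+\alpha_0j|\le C\rho_n\qquad(0\le j\le m_1). \tag{A.8}
$$
Let $j_n\le j\le m_1$. By (2), both $\log\underline\theta_j$ and $\log\overline\theta_j$ are within $r_n+\alpha_0$ of $\ell-\alpha_0j$. By (A.6),
$$
\frac{\underline\theta_j}{C\ell}\le N_j+1\le C\ell\max(\overline\theta_j,1).
$$
Since $\ell-\alpha_0j\ge-r_n-2\alpha_0$, these bounds give (A.8). For $j<j_n$, use $N_{j_n}\le N_j\le n$ and $j_n=O(\log\ell)$. It follows from (A.8) that
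$$
\hat\Delta_{m_1}(\alpha_0)\le C\rho_n. \tag{A.9}
$$

**Step 2: a bound on $\mathcal E$.** By (2), $\overline\theta_{m_1}\le n\overline F_0(e^{m_1-1})\le1$, so $N_{m_1}\le C\ell$. The function $\mathrm{kl}(\cdot,e^{-\alpha})$ is bounded uniformly over $\alpha\in[\alpha_0,\alpha_0+1]$. Hence $D_{m_1}(\alpha)\le CJ_nN_{m_1}\le C\ell^2$ on this interval.

Apply Lemma A.1(i)–(ii) with $m'=m_1$, $a=\alpha_0$ and $h=1/n$, noting that $\pi([a,a+h])\ge c/n$. With conditional probability at least $1-1/n$, we have $\mathcal E\le C(\ell^3+\rho_n^p)$. On this event,
$$
\Delta\le C(\ell^{3/p}+\rho_n),\qquad D\le C\ell^p.
$$

**Step 3: the index.** Take $j=\lfloor s_n/2\rfloor$. By (A.8), $N_j=n^{1/2+o(1)}$, so (A.3) gives $1/4\le N_0u_j/N_j\le4$. Using (A.8) at $0$ and at $j$, we obtain $|\log u_j+\alpha_0j|\le C\rho_n$. Since also $|\log u_j+\alpha j|\le\Delta$,
$$
|\alpha-\alpha_0|\le\frac{\Delta+C\rho_n}{j}\le C\varepsilon_n.
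$$

*Part (b).* Condition (3) and the monotonicity of $\overline F_0$ imply (2) with $r$ constant. So (A.9) holds with $\rho_n=O(\log\ell)$. Put $\gamma=\alpha_0\beta$ and $\theta_j=nc_0e^{-\alpha_0j}$, and define
$$
m_s=\Big\lceil\frac{\log(n/\ell^s)}{\alpha_0+2\gamma}\Big\rceil\qquad(s=2,3).
$$
Then $m_3\le m_2\le m_1$, all three are of order $\ell$, and
$$
\ell^s/\theta_{m_s}\asymp e^{-2\gamma m_s}\le C\varepsilon_n^2\qquad(s=2,3). \tag{A.10}
$$

**Step 1: the counts.** Since $\gamma<\tau$, we have $\delta_j\le e^{-\gamma j}$ for $j\ge m_3$. By (3) and (A.6),
$$
|N_j-\theta_j|\le C\big(\theta_je^{-\gamma j}+\sqrt{\theta_j\ell}+\ell\big)\qquad(m_3\le j\le J_n).
$$
Fix a sufficiently large constant $C_1$. If $j\ge m_3$ and $\theta_j\ge C_1\ell$, then $j+1\le J_n$, and the last display gives
$$
\frac{\theta_j}2\le N_j\le2\theta_j,\qquad\Big|\frac{N_{j+1}}{N_j}-e^{-\alpha_0}\Big|\le C\Big(e^{-\gamma j}+\sqrt{\ell/\theta_j}\Big). \tag{A.11}
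$$
If instead $\theta_j<C_1\ell$, then $N_j\le C\ell$.

**Step 2: a bound on $\mathcal E$.** Let $\alpha\in[\alpha_0,\alpha_0+1/n]$. Use the inequality $\mathrm{kl}(q,q')\le(q-q')^2/\{q'(1-q')\}$. In both cases of Step 1, the $j$th term of $D_{m_2}(\alpha)$ is at most $C(\theta_je^{-2\gamma j}+\ell)$. Summing over $m_2\le j\le J_n$ and using (A.10) gives $D_{m_2}(\alpha)\le C\ell^2$.

Apply Lemma A.1(i)–(ii) with $m'=m_2$, $a=\alpha_0$ and $h=1/n$. With conditional probability at least $1-1/n$,
$$
D+m^3\le m_2^3+C\ell^2.
$$
By convexity, $m^3-m_2^3\ge3m_2^2(m-m_2)$. Since $m_2\asymp\ell$, on this event
$$
m\le m_2+C,\qquad D\le C\ell^2\{1+(m_2-m)_+\}\le C\ell^3. \tag{A.12}
$$

**Step 3: the index.** Take $j=\max(m,m_3)$. Then $m_3\le j\le m_2+C$, so $\theta_j\ge c\theta_{m_2}\ge C_1\ell$. By (A.10) and (A.11),
$$
|N_{j+1}/N_j-e^{-\alpha_0}|\le C\varepsilon_n.
$$
Because $j\ge m$, we have $u_{j+1}/u_j=e^{-\alpha}$. Pinsker's inequality, applied to the $j$th term on the right of (A.2), gives
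$$
(N_{j+1}/N_j-e^{-\alpha})^2\le\frac D{2N_j}\le\frac D{\theta_j}.
$$
If $m<m_3$, the right side is at most $C\ell^3/\theta_{m_3}\le C\varepsilon_n^2$. If $m\ge m_3$, put $t=m_2-m\ge-C$. By (A.12) and (A.10), the right side is then at most
$$
C(1+t_+)e^{-\alpha_0t}\,\ell^2/\theta_{m_2}\le C\varepsilon_n^2.
$$
Thus $|e^{-\alpha}-e^{-\alpha_0}|\le C\varepsilon_n$, and so $|\alpha-\alpha_0|\le C\varepsilon_n$.

In both parts, $F_0$ entered the bounds only through the quantities listed in the theorem. ∎

**Proof of Theorem 1.** Under (TI), the function
$$
r(t)=\sup_{0\le s\le t}|\log\overline F_0(e^s)+\alpha_0s|
$$
is finite, nondecreasing and $o(t)$. So Theorem 2(a) applies with $\varepsilon_n\to0$. The exceptional probabilities $n^{-2}$ are summable, and the Borel–Cantelli lemma gives the claim. The assumptions on the prior are invariant under reflection, which gives the statement for $\alpha_-$. ∎

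**Proof of Theorem 3.**

**Step 1: Kullback–Leibler support.** Fix $\epsilon\in(0,1/2)$ and an integer $m\ge1$. Consider the event on which $v\in[\epsilon/2,\epsilon]$, $m^\pm=m$, $\alpha^\pm\in[1,2]$ and
$$
\omega_\pm u_m^\pm\ge\epsilon/4,\qquad W_z\ge(1-\epsilon)F_0(I_z)\quad(|z|<m).
$$
Given $m^\pm=m$ and $\alpha^\pm$, these $2m+2$ weights have a positive density on the open simplex. Their lower bounds sum to less than one, so the event has positive probability.

On this event, (A.1) gives $f(x)\ge c\epsilon^2|x|^{-3}$ for $|x|\ge e^m$, with $c$ independent of $m$. By the integrability assumptions, we can fix $m$ so large that $\int_{|x|\ge e^m}f_0\log(f_0/f)\le\epsilon$.

For $|z|<m$ with $F_0(I_z)>0$, let $f_{0z}$ be the conditional density of $F_0$ on $I_z$. On $I_z$ we have $f\ge(1-\epsilon)^2F_0(I_z)(q_z+c')$, with $c'=c'(\epsilon,m)>0$. Hence
$$
\int_{I_z}f_0\log\frac{f_0}f\le F_0(I_z)\Big\{-2\log(1-\epsilon)+\int f_{0z}\log_+\frac{f_{0z}}{q_z+c'}\Big\}.
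$$
The last logarithm is at most $\log_+(f_{0z}/c')$, which is $f_{0z}$-integrable. By dominated convergence, the last integral is below $\epsilon$ once $\|q_z-f_{0z}\|_1$ is small enough.

That has positive probability. Indeed, the convolutions of $f_{0z}$ with shrinking kernels converge to $f_{0z}$ in $L_1$. Moreover, $Q_z\mapsto q_z$ is continuous from the weak topology to $L_1$, because the kernel is a bounded continuous $L_1$-valued function of $(\mu,\sigma)$. By independence, $KL(F_0,F)\le2\epsilon-2\log(1-\epsilon)$ with positive prior probability.

**Step 2: $L_1$ consistency.** We use the sieve form of Schwartz's theorem (Ghosal and van der Vaart, 2017, Section 6.4). Suppose that $f_0$ is in the Kullback–Leibler support, that $\Pi(\mathcal F_n^c)$ is exponentially small, and that $f_0$ can be tested against $\mathcal A\cap\mathcal F_n$ with both errors uniformly exponentially small. Then $\Pi(\mathcal A\mid\mathbf X^n)\to0$ almost surely. Our tests are histogram tests, as in Barron (1989).

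Fix $\epsilon>0$, and choose $a$ with $P_{F_0}(|X|>a)<\epsilon$. Since $(e^j-a)/b_j\to\infty$, there is an $m$ such that every $f_z$ with $|z|>m$ gives mass at most $\epsilon$ to $[-a,a]$. For $\delta>0$, let
$$
\mathcal F_n=\{Q_z(\sigma<1/(\delta n))\le\epsilon\ \text{ for all }|z|\le m\}.
$$
By Markov's inequality, $\Pi(\mathcal F_n^c)$ is exponentially small.

Let $V$ be the total variation of $k$. On $\mathcal F_n$, the density $f$ is the sum of a function of total variation at most $V\delta n$ and a nonnegative remainder with mass at most $2\epsilon$ on $[-a,a]$. Divide $[-a,a]$ into $L_n=\lceil2aV\delta n/\epsilon\rceil$ equal intervals. On $[-a,a]$, the $L_1$ distance between $f$ and its histogram is at most $5\epsilon$. The corresponding distance for $f_0$ is eventually at most $\epsilon$.

Let $d_n$ be the $\ell_1$ distance between the probabilities of these intervals and of $[-a,a]^c$. Then $\|f-f_0\|_1\le d_n(F,F_0)+8\epsilon$ on $\mathcal F_n$. Reject when the empirical distribution is more than $\epsilon$ from $F_0$ in $d_n$. Against $\{\|f-f_0\|_1>10\epsilon\}\cap\mathcal F_n$, Hoeffding's inequality and a union bound show that both errors are at most $2^{L_n+1}e^{-n\epsilon^2/2}$. This is exponentially small when $\delta$ is small enough. ∎
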